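\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{application}{Application}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}^*}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\tmin}{\tau_{\min}}
\newcommand{\tmax}{\tau_{\max}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Minimizer Selection by the Communication Timer\\ in Hybrid Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which minimizer is reached by the hybrid distributed gradient method of Hendrickson, Hustig-Schultz, Hale, and Sanfelice on a $K$-smooth, $\beta$-Polyak-{\L}ojasiewicz objective. The communication timer has a set-valued reset, so one initial point leads to a set of possible limits. For $C^\infty$ objectives, we prove that this set is a single point only if that point is the foot of a perpendicular from the initial point to the set of minimizers, and we give a quantitative version. For $C^2$ objectives, we characterize those for which the timer never affects the limit. For analytic objectives, a Kalman rank condition implies that the timer can select any minimizer in a relatively open set. Finally, we find the exact worst-case H\"older exponent with which timing errors move the limit. It tends to $\beta/(\beta+K)$ as communication becomes frequent.
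\end{abstract}

\section{Introduction}
\subsection{Motivation}
Optimization problems in learning, estimation, and coordination often have a continuum of solutions. These solutions have the same cost, but they may represent different predictors or different configurations of a team. An algorithm for such a problem therefore makes a choice, which is often called its implicit bias.

The Polyak-{\L}ojasiewicz (PL) inequality~\cite{polyak,karimi} allows for this non-uniqueness. Hendrickson, Hustig-Schultz, Hale, and Sanfelice~\cite{source} model distributed minimization of PL functions as a hybrid system. Each agent moves one block of the decision variable along a held gradient, and the agents communicate whenever a shared timer expires. The timer may then be reset to any value in $[\tmin,\tmax]$. They prove that the \emph{set} of minimizers is globally exponentially stable, however the resets are chosen.

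In this paper, we ask whether the \emph{point} on which the agents settle depends on when they communicate. For linear least squares it does not, since every run ends at the minimizer nearest to the initial point. One might expect nonlinear problems to have selection rules of their own that also ignore the timer. We show that, for smooth objectives, any such rule must satisfy the optimality condition of the nearest-point problem.

\subsection{Contributions}
Let $\Omega(x^0)$ be the set of limits of all runs from $x^0$. Our contributions are:
\begin{itemize}
\item For $C^\infty$ objectives and each $p\in\Omega(x^0)$, we show that the component of $x^0-p$ tangent to the minimizers is $O\big((\diam\Omega(x^0))^\gamma\big)$ for every $\gamma<1$. Thus timer independence at a \emph{single} initial point forces that component to vanish (Theorem~\ref{thm:normal}).
\item Under the assumptions of~\cite{source} alone, we show that the timer never affects the limit if and only if the minimizers form an affine subspace and the objective is invariant under translations along it (Theorem~\ref{thm:rigid}).
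\item For analytic objectives, we give a rank condition on the gradient and Hessian at $x^0$ under which $\Omega(x^0)$ has nonempty interior in the set of minimizers (Theorem~\ref{thm:kalman}).
\item For $\tmin=\sigma$ and $\tmax=(1+\theta)\sigma$, we show that $\diam\Omega(x^0)=O(\theta^\alpha)$ uniformly over the class of objectives, where
\begin{equation}\label{eq:alpha}
\alpha=\alpha(\beta,K,\sigma):=\frac{-\log(1-\beta\sigma)}{\log(1+K\sigma)-\log(1-\beta\sigma)}.
\end{equation}
This exponent is optimal for all $\beta<K$ and all $\sigma<1/K$ (Theorem~\ref{thm:holder}).
\end{itemize}
Holding times act as step sizes, so these are also results about gradient descent with variable steps.

\subsection{Related Work}
Gunasekar, Lee, Soudry, and Srebro~\cite{gunasekar} ask which \emph{algorithms} have a step-size-independent bias on linear models, and they recall that gradient descent selects the nearest minimizer there. We fix the algorithm and prove converses over a whole class of objectives. Dependence on the step size is known for particular models, such as diagonal linear networks~\cite{nacson}. There is also a literature on conservation laws of network training and their loss under finite steps~\cite{kunin,marcotte,lost}. A limit that is timer independent from every initial point is such a law. In Theorem~\ref{thm:normal} and Proposition~\ref{prop:basin} no conserved function is available, since the hypothesis concerns one initial point or one basin. Neither result assumes analyticity, symmetry, or a particular model.

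The closest geometric work is by Boumal, Criscitiello, and Rebjock~\cite{bcr}. They show that, for $C^\infty$ PL functions on $\R^n$, the end-point map of the gradient flow is a trivial fiber bundle. They also show that a compact set of minimizers is then a single point. For such functions the robustness theorem of~\cite{source}, which assumes compactness, therefore does not address selection. Smoothness of limit maps goes back to Falconer~\cite{falconer}. These results concern one fixed dynamics and give no modulus of continuity in terms of $K$ and $\beta$. Reproducibility under inexact operations is quantified for convex problems in~\cite{ahn}.

From the control side, Josz and Ouyang~\cite{josz} study which minimizers gradient descent can reach when the initial point may be chosen, whereas ours is fixed. Mudrik, Kaminer, and Khargonekar~\cite{mudrik} relate first-order methods to controllability and Krylov subspaces, with the aim of reaching a critical point in few steps.

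Several of our tools are borrowed. The maximal-rank argument in Theorem~\ref{thm:kalman} is standard in discrete-time accessibility~\cite{js}. Eliminating Taylor coefficients through a triangular operator is the basic device of normal form theory~\cite{sternberg}. Balancing expansion against contraction is the usual route to H\"older estimates for invariant foliations~\cite{psw}. The contraction factor in Lemma~\ref{lem:contract} is the one familiar from strongly convex functions. It was recently obtained for PL functions, in a range of step sizes, in~\cite{exact}. We prove the form we need and claim no novelty for it.

\subsection{Organization}
Section~\ref{sec:prob} states the problem, and Section~\ref{sec:model} recalls the hybrid model and defines $\Omega(x^0)$. Section~\ref{sec:select} studies when this set is a point and when it has interior. Section~\ref{sec:timing} treats timing errors, Section~\ref{sec:apps} gives examples, and Section~\ref{sec:concl} concludes. Longer proofs of intermediate results are in the appendix.

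\section{Problem Statement}\label{sec:prob}
This section fixes the class of objectives and poses our question.

\textbf{Notation and Terminology.} We write $|\cdot|$ for the Euclidean norm, $I$ for the identity, and $\I:=[\tmin,\tmax]$. For an objective $L:\R^n\to\R$, set $g:=\nabla L$ and $H:=\nabla^2L$. The Krylov space at $x$ is
\[
\Kr(x):=\operatorname{span}\{g(x),H(x)g(x),\dots,H(x)^{n-1}g(x)\},
\]
which is invariant under $H(x)$.

\subsection{Problem Formulation}
The following conditions are those of the stability theorem in~\cite{source}. They are in force throughout.

\begin{assumption}\label{as:L}
$L$ is $C^2$ and $g$ is $K$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:pl}
$L$ attains its minimum $L^*$, and $|g(x)|^2\ge2\beta(L(x)-L^*)$ for some $\beta>0$ and all $x$.
\end{assumption}
\begin{assumption}\label{as:timer}
$0<\tmin\le\tmax<1/K$.
\end{assumption}

Let $\X$ be the set of minimizers. We exclude constant $L$. The descent lemma gives $|g|^2\le2K(L-L^*)$, and so $\beta\le K$.

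\begin{problem}\label{prob:main}
Determine when the minimizer reached by the agents is independent of the timer resets, and how far the resets can move it otherwise.
\end{problem}

\subsection{Geometry of the Minimizers}
\begin{lemma}\label{lem:mb}
Near each of its points $p$, the closed set $\X$ is an embedded $C^1$ submanifold with tangent space $T_p=\ker H(p)$. The eigenvalues of $H(p)$ on $N_p:=T_p^\perp$ lie in $[\beta,K]$.
\end{lemma}
\begin{proof}
See~\cite[Theorem~2.16 and Corollary~2.17]{rb}.
\end{proof}
We write $\Pi_p$ for the orthogonal projector onto $T_p$.

\section{Hybrid System Model}\label{sec:model}
In this section, we recall the model, show that its solutions have limits, and record two consequences of holding the gradient.

\subsection{Combined Hybrid System}
In~\cite{source}, agent $i\in\{1,\dots,N\}$ owns a block $x_i$ of $x$ and stores a copy $\eta^i\in\R^n$ of the last communicated state. With timer $\tau$, the dynamics are
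\begin{equation}\label{eq:H}
\begin{aligned}
&\dot x_i=-\nabla_iL(\eta^i), &&\dot\eta^i=0, &&\dot\tau=-1, &&\text{for }\tau\in[0,\tmax],\\
&x^+=x, &&\eta^{i+}=x, &&\tau^+\in\I, &&\text{for }\tau=0.
\end{aligned}
\end{equation}
All copies agree after the first communication, and we let $x^0$ be the value of $x$ at that time. If the successive resets are $\sigma_0,\sigma_1,\ldots\in\I$, then $x$ moves along straight segments through the points
\begin{equation}\label{eq:step}
x^{j+1}=S_{\sigma_j}(x^j),\qquad S_\sigma(x):=x-\sigma g(x).
\end{equation}
Every sequence in $\I$ occurs for some solution of~\eqref{eq:H}. We call $(x^j)$ a \emph{run} from $x^0$. For $|\sigma|<1/K$ the map $\sigma g$ is a contraction, so $S_\sigma$ is a $C^1$ diffeomorphism of $\R^n$.

\subsection{Existence of Limits}
Define
\[
D(x):=\sqrt{2(L(x)-L^*)/\beta},\qquad q:=1-\beta\tmin\in(0,1).
\]
By Assumption~\ref{as:L}, $D(x)\le\sqrt{K/\beta}\,\dist(x,\X)$.

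\begin{lemma}\label{lem:contract}
For $0\le\sigma<1/K$ we have $D(S_\sigma x)\le(1-\beta\sigma)D(x)$. Every run converges to a point $x^\infty\in\X$, and
\[
|x^j-x^\infty|\le\sum_{i\ge j}|x^{i+1}-x^i|\le2D(x^j)\le2D(x^0)q^j.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:model}.\end{proof}

\begin{definition}
The set $\Omega(x^0)\subset\X$ consists of the limits of all runs from $x^0$. For $\sigma\in\I$, the map $\Phi_\sigma:=\lim_jS_\sigma^j$ gives the limit under the periodic timer with period $\sigma$.
\end{definition}

By Lemma~\ref{lem:contract} the convergence is locally uniform, so $\Phi_\sigma$ is continuous. It satisfies $\Phi_\sigma\circ S_\sigma=\Phi_\sigma$ and fixes each point of $\X$. The next lemma is of the type proved in~\cite{falconer}.

\begin{lemma}\label{lem:smooth}
If $L$ is $C^\infty$, then $\Phi_\sigma$ is a $C^\infty$ submersion onto $\X$, and $\Phi_\sigma'(p)=\Pi_p$ for $p\in\X$.
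\end{lemma}
\begin{proof}See Appendix~\ref{app:model}.\end{proof}

\subsection{Consequences of Holding the Gradient}
A state and all its possible successors are collinear, so the state can be recovered from two of them by extrapolation. For $\tmin<\tmax$ and a function $\varphi$ on $\R^n$, define
\begin{equation}\label{eq:A}
A\varphi:=\frac{\tmax\,\varphi\circ S_{\tmin}-\tmin\,\varphi\circ S_{\tmax}}{\tmax-\tmin},
\qquad \Lambda:=\frac{\tmax+\tmin}{\tmax-\tmin}.
\end{equation}
Let $R_j(x)$ be the set of points reached from $x$ by $j$ steps with resets in $\{\tmin,\tmax\}$.

\begin{lemma}\label{lem:extra}
If $\ell$ is an affine map, then $A\ell=\ell$, and $|\ell(x)|\le\Lambda^j\max_{y\in R_j(x)}|\ell(y)|$ for all $x$ and $j$.
\end{lemma}
\begin{proof}
We have $\tmax S_{\tmin}(x)-\tmin S_{\tmax}(x)=(\tmax-\tmin)x$, which gives $A\ell=\ell$. Now expand $\ell=A^j\ell$.
\end{proof}

\begin{lemma}\label{lem:krylov}
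Let $\tmin<\tmax$, and let $E$ be a subspace with $g(x)\in(I-\sigma H(x))E$ for all $\sigma\in(\tmin,\tmax)$. Then $\Kr(x)\subset E$.
\end{lemma}
\begin{proof}
The curve $\sigma\mapsto(I-\sigma H(x))^{-1}g(x)$ is analytic on $(-1/K,1/K)$. It lies in $E$ on a subinterval, and hence everywhere. Its Taylor coefficients at $0$ are $H(x)^jg(x)$.
\end{proof}

\section{Analysis of the Selected Minimizers}\label{sec:select}
We first consider one initial point, then all initial points together. We then give a condition under which the timer controls every direction in $\X$.

\subsection{A Single Initial Point}
Near a minimizer $p$, the basin of $p$ for one periodic timer generally departs from $p+N_p$ at second order. The next result shows that switching between two periods removes the departure to every order, up to an error set by the spread of the limits.

\begin{proposition}\label{prop:flat}
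Let $L$ be $C^\infty$, let $\tmin<\tmax$, let $Q\subset\R^n$ be compact, and let $r\ge3$ be an integer. There are $\delta,C>0$ such that
\[
|\Pi_p(x-p)|\le C\big(|x-p|^r+\diam\Omega(x^0)\big)
\]
whenever $x^0\in Q$, $p\in\Omega(x^0)$, $x\in\bigcup_jR_j(x^0)$, and $|x-p|\le\delta$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:select}.\end{proof}

For large $r$, this decay outweighs the factor $\Lambda^j$ in Lemma~\ref{lem:extra}, and the estimate can be carried back to $x^0$.

\begin{theorem}\label{thm:normal}
Let $L$ be $C^\infty$ and let $\tmin<\tmax$. For every compact $Q\subset\R^n$ and every $\gamma\in(0,1)$, there is $C=C(L,\I,Q,\gamma)$ such that
\[
|\Pi_p(x^0-p)|\le C\big(\diam\Omega(x^0)\big)^\gamma
\qquad\text{for all }x^0\in Q,\ p\in\Omega(x^0).
\]
In particular, if all runs from one point $x^0$ have the same limit $p$, then $x^0-p$ is orthogonal to $\X$ at $p$, and all of these runs lie in $p+N_p$.
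\end{theorem}
\begin{proof}
Choose $r\ge3$ with $\Lambda\le q^{-r(1-\gamma)}$, and take $\delta$ from Proposition~\ref{prop:flat}. Let $\bar D:=\max_QD$, and fix $d_0\in(0,1)$ with $d_0+2\bar Dd_0^{1/r}\le\delta$. If $\diam\Omega(x^0)>d_0$, the claim follows from $|x^0-p|\le2\bar D$.

Otherwise, take any $d\in(0,d_0]$ with $d\ge\diam\Omega(x^0)$, and let $j$ be the least integer with $q^{rj}\le d$. Each $x\in R_j(x^0)$ has $\Phi_{\tmin}(x)\in\Omega(x^0)$, so Lemma~\ref{lem:contract} gives
\[
|x-p|\le d+2\bar Dq^j\le d+2\bar Dd^{1/r}\le\delta.
\]
In particular $|x-p|^r\le(1+2\bar D)^rd$. Proposition~\ref{prop:flat} now gives $|\Pi_p(x-p)|\le C_1d$ on $R_j(x^0)$, with $C_1$ independent of $x^0$, $p$, and $d$. Since $q^{rj}>q^rd$, Lemma~\ref{lem:extra} yields
\[
|\Pi_p(x^0-p)|\le\Lambda^jC_1d\le(q^rd)^{-(1-\gamma)}C_1d\le C_1q^{-r}d^\gamma.
\]
Taking the infimum over $d$ proves the bound. If $\Omega(x^0)=\{p\}$, then $\Omega(x^j)=\{p\}$ along every run, and the bound applied at $x^j$ gives $x^j\in p+N_p$.
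\end{proof}

The equation $\Pi_p(x^0-p)=0$ is the first-order condition for $p$ to minimize the distance to $x^0$ over $\X$. Thus a single run that violates it certifies that some other sequence of resets leads to a different minimizer.

\subsection{All Initial Points}
Under Assumption~\ref{as:L} alone, higher Taylor coefficients do not exist. We replace them with a first-order argument that uses the whole interval of periods.

\begin{proposition}\label{prop:basin}
Let $\tmin<\tmax$ and $p\in\X$. If the basin $\Phi_\sigma^{-1}(p)$ is the same set for all $\sigma\in\I$, then it equals $p+N_p$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:select}.\end{proof}

\begin{theorem}\label{thm:rigid}
Let $\tmin<\tmax$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\Omega(x^0)$ is a single point for every $x^0$.
\item[(b)] The map $\Phi_\sigma$ is the same for all $\sigma\in\I$.
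\item[(c)] $\X$ is a translate of a subspace $T$, and $L(x+v)=L(x)$ for all $x\in\R^n$ and $v\in T$.
\end{enumerate}
In this case every run converges to the orthogonal projection of $x^0$ onto $\X$.
\end{theorem}
\begin{proof}
Clearly (a) implies (b). Under (c), all gradients lie in $T^\perp$. Every run then stays in $x^0+T^\perp$, which meets $\X$ only at the projection of $x^0$. This gives (a) and the last claim.

Assume (b), and call the common map $\Phi$. By Proposition~\ref{prop:basin}, $\Phi^{-1}(p)=p+N_p$ for every $p\in\X$. Any nearest point $p$ of $\X$ to a point $x$ satisfies $x-p\in N_p$, and therefore equals $\Phi(x)$. Hence $p$ is the nearest minimizer to $p+tv$ for all $p\in\X$, $v\in N_p$, and $t\in\R$. For $p'\in\X$, the inequality $|p+tv-p'|^2\ge t^2|v|^2$ holds for all $t$ only if $v\perp p'-p$. Thus $\X\subset p+T_p$ for every $p\in\X$.

It follows that all $T_p$ equal one subspace $T$. The set $\X$ is open and closed in $p+T$, so $\X=p+T$. Finally, $x$ and $S_\sigma x$ both lie in $\Phi(x)+T^\perp$. Hence $g(x)\in T^\perp$ for all $x$, which is (c).
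\end{proof}

\subsection{Steering with the Timer}
The timer supplies one scalar per communication, and its range may be arbitrarily short. It can nevertheless move the limit in every direction of $\X$. The condition below is Kalman's rank condition for the pair $(H(x^0),g(x^0))$.

\begin{theorem}\label{thm:kalman}
Let $L$ be real analytic and let $\tmin<\tmax$. If $\Kr(x^0)=\R^n$, then $\Omega(x^0)$ has nonempty interior in $\X$. If this rank condition holds at one point, then it holds at almost every point.
\end{theorem}
\begin{proof}
The function $\Delta:=\det[g,Hg,\dots,H^{n-1}g]$ is analytic, which gives the second claim. For the first, define the analytic maps
\[
X_m(\sigma_0,\dots,\sigma_{m-1}):=S_{\sigma_{m-1}}\circ\dots\circ S_{\sigma_0}(x^0)
\]
on $\R^m$. Let $\rho$ be the largest rank of $X_m'$ over all $m$ and all points of $(\tmin,\tmax)^m$. For some $m$, this rank is attained on a nonempty open subset $O$ of the cube. The analytic function $\Delta\circ X_m$ is nonzero at the origin, so it is nonzero at some $\omega\in O$.

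Put $x=X_m(\omega)$, and let $E$ be the range of $X_m'(\omega)$. For $\sigma\in(\tmin,\tmax)$, the range of $X_{m+1}'(\omega,\sigma)$ is
\[
(I-\sigma H(x))E+\R g(x).
\]
The first summand already has dimension $\rho$, so it contains $g(x)$. Lemma~\ref{lem:krylov} gives $E\supset\Kr(x)=\R^n$. Therefore $X_m(\I^m)$ contains a nonempty open set. Its image under $\Phi_{\tmin}$ lies in $\Omega(x^0)$, and is open in $\X$ by Lemma~\ref{lem:smooth}.
\end{proof}

\section{Sensitivity to Timing Errors}\label{sec:timing}
In this section, we determine how accurate the timer must be for the limit to be reproducible. Write $\tmin=\sigma$ and $\tmax=(1+\theta)\sigma$. This covers jitter in the resets. It also covers the skew $\dot\tau=-1+\kappa$ considered in~\cite{source}, which changes a period $\sigma$ to $\sigma/(1-\kappa)$. Our lower bound needs only skew and two agents with one variable each.

\begin{proposition}\label{prop:example}
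Let $0<\beta<K$, $0<\sigma<1/K$, and $\alpha'>\alpha(\beta,K,\sigma)$. There are $c,\theta_0>0$ with the following property. For each $\theta\in(0,\theta_0]$, there exist $L\in C^\infty(\R^2)$ satisfying Assumptions~\ref{as:L} and~\ref{as:pl} and a point $x^0$ with $\dist(x^0,\X)=1$ such that
\[
|\Phi_{(1+\theta)\sigma}(x^0)-\Phi_\sigma(x^0)|\ge c\,\theta^{\alpha'}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:timing}.\end{proof}

\begin{theorem}\label{thm:holder}
With $\alpha$ as in~\eqref{eq:alpha}, every $x^0$ satisfies
\begin{equation}\label{eq:holder}
\diam\Omega(x^0)\le12\,\theta^\alpha D(x^0)\le12\sqrt{K/\beta}\;\theta^\alpha\dist(x^0,\X).
\end{equation}
Fix $\beta<K$ and $\sigma<1/K$. Let $\Sigma(\theta)$ be the supremum of $\diam\Omega(x^0)/\dist(x^0,\X)$ over all dimensions, all $L$ satisfying Assumptions~\ref{as:L} and~\ref{as:pl}, and all $x^0\notin\X$. Then
\[
\lim_{\theta\to0^+}\frac{\log\Sigma(\theta)}{\log\theta}=\alpha(\beta,K,\sigma).
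\]
\end{theorem}
\begin{proof}
Let $D_0:=D(x^0)$. Lemma~\ref{lem:contract} gives $\diam\Omega(x^0)\le4D_0$, so we may assume $0<\theta\le1$. Compare an arbitrary run $(x^j)$ with $y^j:=S_\sigma^j(x^0)$. We have
\[
x^{j+1}=S_\sigma(x^j)-(\sigma_j-\sigma)g(x^j),\qquad
|g(x^j)|\le\sqrt{K\beta}\,D(x^j)\le KD_0.
\]
Thus $e_j:=|x^j-y^j|$ satisfies $e_0=0$ and $e_{j+1}\le(1+K\sigma)e_j+\theta\sigma KD_0$. This gives $e_j\le\theta D_0(1+K\sigma)^j$. Adding the two tails from Lemma~\ref{lem:contract},
\[
|x^\infty-y^\infty|\le D_0\big(\theta(1+K\sigma)^j+4(1-\beta\sigma)^j\big).
\]
Let $t\ge0$ solve $\theta(1+K\sigma)^t=(1-\beta\sigma)^t$. Both sides then equal $\theta^\alpha$. Taking $j=\lceil t\rceil$ and using $1+K\sigma<2$ gives $|x^\infty-y^\infty|\le6D_0\theta^\alpha$, which proves~\eqref{eq:holder}.

By~\eqref{eq:holder}, the lower limit of $\log\Sigma(\theta)/\log\theta$ is at least $\alpha$. By Proposition~\ref{prop:example}, the upper limit is at most $\alpha'$ for every $\alpha'>\alpha$.
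\end{proof}

As $\sigma\to0$, the exponent tends to $\beta/(\beta+K)$. Asymptotically, each bit of worst-case accuracy in the selected minimizer then costs $1+K/\beta$ bits of accuracy in the timer. This cost comes from nonconvexity. For convex $L$ the map $S_\sigma$ is nonexpansive, so $e_{j+1}\le e_j+\theta|x^{j+1}-x^j|$ and $\diam\Omega(x^0)\le4\theta D(x^0)$.

\section{Applications}\label{sec:apps}
We illustrate the three theorems of Section~\ref{sec:select}, assuming $\tmin<\tmax$.

\begin{application}[Linear Models]
Let $L(x)=f(Mx)$, where $M$ is a nonzero matrix and $f$ is $C^2$ and strongly convex with Lipschitz gradient. Then $L$ is PL~\cite{karimi}, and condition (c) of Theorem~\ref{thm:rigid} holds with $T=\ker M$. This recovers the known nearest-point rule.
\end{application}

\begin{application}[A Line of Minimizers]
On $\R^2$, let
\[
L(y,z)=\tfrac12y^2\big(1-\varepsilon e^{-y^2}\tanh z\big)
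\]
with $\varepsilon>0$ small. The Hessian is bounded, $L=\frac12y^2(1+O(\varepsilon))$, and $\partial_yL=y(1+O(\varepsilon))$. So the assumptions hold and $\X=\{y=0\}$. Since $\partial_zL<0$ off $\X$, every run from $x^0\notin\X$ ends at a strictly larger value of $z$. By Theorem~\ref{thm:normal}, the limit depends on the timer for \emph{every} $x^0\notin\X$, even though $\X$ is affine.
\end{application}

\begin{application}[Perturbed Least Squares]
Give each of $n\ge2$ agents one coordinate, and let $L=\frac12F^2$ with
\[
F(x)=1+x_1+\varepsilon e^{-|x|^2}\sum_{i=1}^{n-1}x_ix_{i+1}.
\]
For small $|\varepsilon|$ we have $\partial_1F\ge\frac12$. Hence $\X=\{F=0\}$ is a hypersurface and $L$ is $\frac14$-PL. The Hessian $\nabla F\nabla F^\top+F\nabla^2F$ is bounded. At the origin, $g$ is the first coordinate vector and $H$ is tridiagonal with off-diagonal entries $\varepsilon$, so $\Kr(0)=\R^n$ when $\varepsilon\ne0$. For $\varepsilon=0$, each $\Omega(x^0)$ is a point. For every small $\varepsilon\ne0$ and almost every $x^0$, Theorem~\ref{thm:kalman} shows that it contains an $(n-1)$-dimensional piece of $\X$.
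\end{application}

\section{Conclusion}\label{sec:concl}
This paper showed that the communication timer in~\eqref{eq:H} helps to select the minimizer unless the objective is translation invariant along an affine set of minimizers. For $C^\infty$ objectives, it does so from every initial point at which some run violates the nearest-point optimality condition. We also found the exact worst-case exponent for the effect of timing errors. We do not know whether Theorem~\ref{thm:normal} holds with $\gamma=1$, or whether its last assertion holds for objectives that are only $C^2$.

\appendix
\section{Appendix}
\subsection{Section~\ref{sec:model} Proofs}\label{app:model}

\noindent\textbf{Proof of Lemma~\ref{lem:contract}:}
Normalize $L^*=0$ and put $y=S_\sigma x$. For $t\in[0,\sigma]$, let $z_t:=S_t^{-1}(y)$ and $g_t:=g(z_t)$. These are $C^1$ in $t$, with $z_t=y+tg_t$, $z_0=y$, and $z_\sigma=x$. The function $w(t):=L(z_t)-\frac t2|g_t|^2$ satisfies
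\[
\dot w=g_t^\top(g_t+t\dot g_t)-\tfrac12|g_t|^2-tg_t^\top\dot g_t=\tfrac12|g_t|^2.
\]
Assumption~\ref{as:pl} at $z_t$ gives $\beta w\le(1-\beta t)\dot w$, so $(1-\beta t)w(t)$ is nondecreasing. Using Assumption~\ref{as:pl} again at $x$,
\[
L(y)=w(0)\le(1-\beta\sigma)\big(L(x)-\tfrac\sigma2|g(x)|^2\big)\le(1-\beta\sigma)^2L(x).
\]
This is the first claim.

Next, the descent lemma, $\sigma<1/K$, and $|g|\ge\beta D$ give
\[
\tfrac12\sigma|g(x)|\,\beta D(x)\le\tfrac\sigma2|g(x)|^2\le L(x)-L(y)\le\beta D(x)\big(D(x)-D(y)\big).
\]
Hence $|x-y|\le2(D(x)-D(y))$, which also holds when $D(x)=0$. Summing along a run proves the remaining claims.\hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:smooth}:}
Write $S=S_\sigma$ and fix a closed ball $B$. By Lemma~\ref{lem:contract}, the sets $S^j(B)$ stay in a compact set and approach $\X$ uniformly. Since $\|S'\|\le1$ on $\X$, we have $\|S'\|\le1+o(1)$ on $S^j(B)$.

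The $k$-th derivative of $S^{j+1}$ is $S'\circ S^j$ applied to the $k$-th derivative of $S^j$, plus a polynomial with bounded coefficients in the lower derivatives of $S^j$. Induction on $k$ therefore gives $\|S^j\|_{C^k(B)}\le e^{o(j)}$ for each $k$. On the other hand, $f_j:=S^{j+1}-S^j$ has $\|f_j\|_{C^0(B)}=O(q^j)$. The Landau--Kolmogorov inequality
\[
\|f_j\|_{C^k(B)}\le C_{k,B}\,\|f_j\|_{C^0(B)}^{1/2}\|f_j\|_{C^{2k}(B)}^{1/2}
\]
shows that $\sum_jf_j$ converges in every $C^k(B)$. So $\Phi_\sigma$ is $C^\infty$, and $\Phi_\sigma'(p)=\lim_j(I-\sigma H(p))^j=\Pi_p$.

If $\Phi_\sigma(x)=p$, then $\Phi_\sigma'(S^jx)$ has rank at least $\dim T_p$ for large $j$. The same holds at $x$, because $\Phi_\sigma=\Phi_\sigma\circ S^j$ and $S^j$ is a diffeomorphism.\hfill$\square$

\subsection{Section~\ref{sec:select} Proofs}\label{app:select}

\noindent\textbf{Proof of Proposition~\ref{prop:flat}:}
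Write $\Phi=\Phi_{\tmin}$, $R=\bigcup_jR_j(x^0)$, $d=\diam\Omega(x^0)$, and $\ell(x)=\Pi_p(x-p)$. By Lemma~\ref{lem:contract}, $p$ ranges over a bounded subset of $\X$. All radii and implied constants below are independent of $x^0$ and $p$.

\emph{Step 1: coordinates.} Define
\[
u(x):=(I-\Pi_p)(x-p)\in N_p,\qquad s(x):=\Pi_p(\Phi(x)-p)\in T_p.
\]
By Lemma~\ref{lem:smooth}, the map $x\mapsto u(x)+s(x)$ vanishes at $p$ and has derivative $I$ there. Its derivatives of each order are bounded on the unit ball about $p$, uniformly in $p$. It therefore has a smooth inverse $\Psi(u,s)$ on a ball of fixed radius, with uniformly bounded derivatives and $\Psi'(0,0)=I$. The image of $\Psi$ contains a ball of fixed radius about $p$. Since $\Phi(R)\subset\Omega(x^0)$,
\begin{equation}\label{eq:s}
|s(x)|\le d\qquad\text{for all }x\in R.
\end{equation}
For $\sigma\in\{\tmin,\tmax\}$ and small $u\in N_p$, put
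\[
\psi(u):=\ell(\Psi(u,0)),\qquad \hat S_\sigma(u):=(I-\Pi_p)\big(S_\sigma(\Psi(u,0))-p\big).
\]
Then $\psi(u)=O(|u|^2)$ and $\hat S_\sigma(u)=(I-\sigma H(p))u+O(|u|^2)$. Define $\hat A$ as in~\eqref{eq:A}, with $\hat S$ in place of $S$.

\emph{Step 2: the spectrum of $\hat A$.} Choose orthonormal coordinates on $N_p$ that diagonalize $H(p)$, with eigenvalues $\lambda_i\in[\beta,K]$. Let $J$ be the space of smooth germs at $0$ that are $O(|u|^2)$, modulo those that are $O(|u|^r)$. The monomials $u^m$ of degree $2\le|m|<r$ form a basis of $J$. The operator $\hat A$ acts on $J$, and it is triangular when this basis is ordered by degree. Its diagonal entries are
\[
a_m=\frac{\tmax\pi_m(\tmin)-\tmin\pi_m(\tmax)}{\tmax-\tmin},
\qquad\pi_m(t):=\prod_i(1-t\lambda_i)^{m_i}.
\]
Thus $a_m$ is the value at $0$ of the secant of $\pi_m$ through $\tmin$ and $\tmax$. Because $|m|\ge2$, we have $\pi_m''\ge2\beta^2(1-K\tmax)^r$ on $[0,\tmax]$. Since $\pi_m(0)=1$, the error formula for linear interpolation gives
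\[
1-a_m\ge\tmin\tmax\beta^2(1-K\tmax)^r>0.
\]
Also $|a_m|\le\Lambda$. Hence the polynomial
\[
P(t):=\prod_{2\le|m|<r}\frac{t-a_m}{1-a_m}
\]
has uniformly bounded degree and coefficients, and $P(1)=1$. By the Cayley--Hamilton theorem, $P(\hat A)=0$ on $J$. Applying this to each component of $\psi$ and using Taylor's theorem,
\begin{equation}\label{eq:jet}
\big(P(\hat A)\psi\big)(u)=O(|u|^r).
\end{equation}

\emph{Step 3: comparison on $R$.} Let $x\in R$ with $|x-p|\le\delta$. The value $(P(A)\ell)(x)$ is a linear combination, with bounded coefficients, of the values of $\ell$ at points reached from $x$ in at most $\deg P$ steps. The value $(P(\hat A)\psi)(u(x))$ is the same combination with $\ell$, $S$, and $x$ replaced by $\psi$, $\hat S$, and $u(x)$.

Each point $y$ reached from $x$ in this way lies in $R$ and within $2^{\deg P}\delta$ of $p$. For small $\delta$, all these points and the corresponding $\hat S$-orbits lie in the coordinate domain. By~\eqref{eq:s},
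\[
\ell(y)=\psi(u(y))+O(d),\qquad u(S_\sigma y)=\hat S_\sigma(u(y))+O(d).
\]
The maps $\psi$ and $\hat S_\sigma$ are uniformly Lipschitz and the number of steps is bounded, so the two combinations differ by $O(d)$. Lemma~\ref{lem:extra} and $P(1)=1$ give $P(A)\ell=\ell$. With~\eqref{eq:jet}, we conclude that
\[
\ell(x)=\big(P(\hat A)\psi\big)(u(x))+O(d)=O(|x-p|^r+d).
\]
\hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:basin}:}
Let $B$ be the common basin. It is closed, and $S_\sigma(B)=B$ for every $\sigma\in\I$.

\emph{Step 1: $B$ is a manifold.} We use the stable manifold theorem in the following form~\cite[Theorem~III.7]{shub}. A fixed point $p$ of a $C^1$ diffeomorphism has a neighborhood $U$ such that the points whose forward orbits stay in $U$ and converge exponentially to $p$ form an embedded $C^1$ disk $W$. This disk is tangent at $p$ to the spectral subspace for the eigenvalues of modulus less than one.

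For $S_{\tmin}$ that subspace is $N_p$. Clearly $W\subset B$. Conversely, each $x\in B$ satisfies $|S_{\tmin}^jx-p|\le2D(x)q^j$, so $x\in W$ if $x$ is close enough to $p$. Thus $B$ and $W$ coincide near $p$. Every point of $B$ is carried near $p$ by an iterate of a diffeomorphism that preserves $B$. Hence $B$ is an embedded $C^1$ submanifold of dimension $\dim N_p$.

\emph{Step 2: the gradient is normal near $p$.} For $x\in B$, the curve $\sigma\mapsto S_\sigma x$, $\sigma\in\I$, lies in $B$. Differentiating it gives
\[
g(x)\in T_{S_\sigma x}B=(I-\sigma H(x))\,T_xB.
\]
By Lemma~\ref{lem:krylov}, $\Kr(x)\subset T_xB$. For $x\in B$ near $p$, the map $H(x)$ is injective on $T_xB$, because $H(p)$ is injective on $N_p$. It therefore maps $\Kr(x)$ onto itself, and
\begin{equation}\label{eq:newton}
g(x)=H(x)w\qquad\text{for some }w\in T_xB.
\end{equation}

The map $x\mapsto v=(I-\Pi_p)g(x)$ is a $C^1$ chart from a neighborhood of $p$ in $B$ onto a ball about $0$ in $N_p$. In this chart, write $\Pi_pg(x)=\Gamma(v)$. Then $\Gamma$ is $C^1$ with $\Gamma(0)=0$, and $\Gamma'(0)=0$ because $\Pi_pH(p)=0$. By~\eqref{eq:newton}, the derivatives of $(I-\Pi_p)g$ and $\Pi_pg$ along $w$ are $v$ and $\Gamma(v)$. The chain rule gives Euler's identity
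\[
\Gamma'(v)v=\Gamma(v).
\]
So $t\mapsto\Gamma(tv)/t$ is constant on $(0,1]$. It tends to $0$ as $t\to0$, and hence $\Gamma=0$. Thus $g(x)\in N_p$ for all $x\in B$ near $p$.

\emph{Step 3: $B$ is affine.} If $x\in B$ is close enough to $p$, its whole $S_{\tmin}$-orbit stays where Step~2 applies. Therefore
\[
x-p=\tmin\sum_{j\ge0}g(S_{\tmin}^jx)\in N_p.
\]
For arbitrary $x\in B$, the set $R_j(x)$ lies in $B$ and, by Lemma~\ref{lem:contract}, within $2D(x)q^j$ of $p$. So $\Pi_p(\cdot-p)$ vanishes on $R_j(x)$ for large $j$, and Lemma~\ref{lem:extra} gives $x\in p+N_p$. The manifold $B$ has the same dimension as $p+N_p$, so it is open there. It is also closed, and thus $B=p+N_p$.\hfill$\square$

\subsection{Section~\ref{sec:timing} Proofs}\label{app:timing}

\noindent\textbf{Proof of Proposition~\ref{prop:example}:}
We build a narrow ridge along which runs converge at a rate close to $\beta$, and across which they separate at a rate close to $K$. One period lands exactly on the crest, and the other misses it by a multiple of $\theta$.

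\emph{Step 1: the objective.} By continuity, choose $b\in(\beta,K)$, $k\in(0,K)$, and $\theta_0\in(0,1]$ so that $(1+\theta_0)\sigma<1/K$ and $\alpha(b,k,\sigma')\le\alpha'$ for all $\sigma'\in[\sigma,(1+\theta_0)\sigma]$. Fix three $C^\infty$ functions on $\R$:
\begin{itemize}
\item $h$ is even, $h(s)=s^2/2$ on $[-1,1]$, $|h''|\le1$, $h'\ge0$ on $[0,\infty)$, and $h'$ has compact support;
\item $\chi$ takes values in $[0,1]$, vanishes on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$;
\item $\zeta$ has compact support in $(1-b\sigma,2)$, with $\zeta(1)=1$ and $\zeta'(1)=0$.
\end{itemize}
For $0<\nu\le a\le1$ and $0<\varepsilon<1$, define
\[
L(y,z):=\frac b2y^2-E(y,z)-\frac{\nu(1+k\sigma)}{\sigma}\,\zeta(y)\sin(z+\nu),
\]
where
\[
E(y,z):=ka^2y^2\,\chi\Big(\frac y\varepsilon\Big)\,h\Big(\frac z{ay}\Big)
\]
for $y>0$, and $E:=0$ for $y\le0$. This function is $C^\infty$.

Put $t=y/\varepsilon$ and $s=z/(ay)$. On functions of $(t,s)$, the operator $y\partial_y$ acts as $t\partial_t-s\partial_s$. Since $\chi'$ and $h'$ have compact support, we have, uniformly in $\varepsilon$,
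\begin{gather*}
E=O(a^2y^2),\qquad \partial_yE=O(a^2|y|),\qquad \partial_y^2E=O(a^2),\\
\partial_y\partial_zE=O(a),\qquad |\partial_z^2E|=k|\chi h''|\le k.
\end{gather*}
The last term of $L$ is $O(\nu)$ in $C^2$ and is supported where $y\ge1-b\sigma>0$. Consequently
\[
L=\tfrac12(b+O(a))y^2,\qquad\partial_yL=(b+O(a))y,\qquad\|H\|\le\max\{b,k\}+O(a).
\]
Fix $a$ small and $\nu\le a$, both independent of $\varepsilon$ and $\theta$. Then $L$ is $K$-smooth and $\beta$-PL, $\X=\{y=0\}$, and $0<\partial_yL<Ky$ for $y>0$.

\emph{Step 2: the first flow interval.} Let $x^0=(1,-\nu)$. On the wedge
\[
V:=\{(y,z):y\ge\varepsilon,\ |z|\le ay\}
\]
we have $E=kz^2/2$ and $\nabla E=(0,kz)$. Hence $g(x^0)=(b,-\nu/\sigma)$. With $\sigma'=(1+\theta)\sigma$,
\[
S_\sigma x^0=(1-b\sigma,\,0),\qquad S_{\sigma'}x^0=(1-b\sigma',\,\nu\theta).
\]
Along both periodic runs $y$ stays positive and decreases, so the term containing $\zeta$ plays no further role. The first run stays on $z=0$ because $h'(0)=0$. Thus $\Phi_\sigma(x^0)=(0,0)$. Along the second run $z$ is nondecreasing, because $h'\ge0$ on $[0,\infty)$.

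\emph{Step 3: leaving the ridge.} For $j\ge1$, set
\[
y_j:=(1-b\sigma')^j,\qquad z_j:=\nu\theta(1+k\sigma')^{j-1}.
\]
Let $j_*$ be the first index with $z_j>ay_j$. It does not depend on $\varepsilon$, and we now choose $\varepsilon:=y_{j_*}$. The points $(y_j,z_j)$ with $j<j_*$ lie in $V$, and the gradient there is $(by_j,-kz_j)$. So the second run passes through $(y_{j_*},z_{j_*})$.

Let $\mu:=\alpha(b,k,\sigma')\in(0,1)$. By~\eqref{eq:alpha}, $(1+k\sigma')^\mu(1-b\sigma')^{1-\mu}=1$, so $z_j^\mu y_j^{1-\mu}$ does not depend on $j$. Therefore
\[
z_{j_*}\ge z_{j_*}^\mu(ay_{j_*})^{1-\mu}
=(\nu\theta)^\mu\big(a(1-b\sigma')\big)^{1-\mu}
\ge\nu\,(1-b/K)\,\theta^{\alpha'}.
\]
The $z$-coordinate of $\Phi_{\sigma'}(x^0)$ is at least $z_{j_*}$. The claim follows with $c=\nu(1-b/K)$.\hfill$\square$

\end{document}
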